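# Minimax Collocation for the Diffusion-PINN Sampler with Bounded Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diffusion-PINN Sampler learns the log-density of a diffusion by minimizing a squared PDE residual at collocation points drawn from the forward process. We determine how small this loss must be to guarantee total variation error below $1/2$, and how much a better collocation distribution can help. We study the continuous-time sampler for the Ornstein–Uhlenbeck process. The target and model scores stay within $\sqrt B$ and $\sqrt K$ of the standard Gaussian score, with $K\ge C(1+B)$, and the time horizon lies between $\max\{1,\log 4B\}$ and $K$.

In dimension $d\ge3$, the best collocation distribution fixed before training requires a loss of $\exp(-\Theta(d\log(1+K/d)))$, even if it is chosen with full knowledge of the target. For fixed $d\ge3$, target and horizon, the sharp order is $K^{2-d}$, and an explicit inverse-square density attains it. Forward-process collocation started from the exact target requires $\exp(-\Theta(K))$ in every dimension. It is therefore optimal, up to the constant in the exponent, when $K\le d$. For fixed $d$ and large $K$, it is exponentially worse than uniform collocation.

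## 1 Introduction

A diffusion sampler needs the scores of the noised versions of its target. When only an unnormalized density is available, they can be obtained by solving the log-density Fokker–Planck equation (FPE) with a physics-informed neural network (PINN). Shi et al. (2024) developed this approach as the *Diffusion-PINN Sampler* (DPS) and bounded its sampling error by the residual loss. They generate collocation points by running a Langevin chain and then the forward process. Comparing two upper bounds, they conclude that this is preferable to uniform sampling, whose bound contains the volume of the domain.

Their guarantee for forward-process collocation has a large factor of its own: it is exponential in the squared gradient bound of the network. This factor could come from the proof, from the choice of collocation points, or from the squared residual loss itself. An upper bound cannot tell these possibilities apart.

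In this paper, we separate them. For a collocation distribution $\nu$, let $\delta(\nu)$ be the infimum of the loss over admissible models whose sampler has total variation error at least $1/2$. A loss below $\delta(\nu)$ rules out such a failure, and no larger threshold does. Under the gradient bounds and the range of horizons stated in the abstract, we prove
$$
\log\frac1{\delta(\nu^{\rm fwd})}\asymp K,
\qquad
\log\frac1{\sup_\nu\delta(\nu)}\asymp d\log\Big(1+\frac Kd\Big)\quad(d\ge3),
$$
where $\nu^{\rm fwd}$ is the forward process started from the exact target.

Thus, for $K\le d$, no distribution fixed in advance removes the exponential factor. For fixed $d$ and large $K$, the factor is caused by forward-process collocation, and uniform sampling on a suitable ball makes it polynomial. A density proportional to $1/(d+|x|^2)$ attains the optimal power $K^{2-d}$ when $d\ge3$. In the plane, for a fixed target and horizon, this density needs only a loss of order $1/\log^2K$, while the forward process needs $e^{-\Theta(K)}$.

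The lower bounds come from one explicit family of models. Each has the exact initial condition and solves the equation almost exactly outside a small movable region. Yet it sends the sampler to a mode that the target does not have.

## 2 Related Works

Lai et al. (2023) and Deveney et al. (2023) use Fokker–Planck residuals to regularize diffusion models. Sun et al. (2024) use them for sampling, with uniform or model-generated collocation points. The estimates of Deveney et al. and Shi et al. (2024) use Grönwall's inequality on a bounded domain with boundary data. Weighted $L^2$ stability estimates for Hamilton–Jacobi–Bellman (HJB) equations also appear in arXiv:2612.37292.

The closest negative result is due to Wang et al. (2022). They show that the unweighted $L^p$ residual loss of an HJB equation can be unstable for $p\le d/4$ when the model has no regularity bound. Shi et al. impose regularity bounds to exclude such examples. OuYang et al. (2026) show that Fokker–Planck regularization can be blind to mixture weights, by comparing evolutions from different initial densities. Our examples obey a gradient bound, have the correct initial density, and apply to every fixed collocation distribution. We know of no earlier matching bounds for the best such distribution.

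Several of our tools are standard. Lemma 5 localizes the verification identity of stochastic control; see Nüsken and Richter (2021), and see Albergo and Vanden-Eijnden (2024) for a related bound with model-generated points. Lemma 4 uses the Fourier splitting of Nash (1958) and a log-Sobolev computation of the kind in Vempala and Wibisono (2019). Our counterexample is modeled on the ground state of a narrow potential well.

## 3 Background

**Notations.** We write $\gamma$ for the standard Gaussian density on $\mathbb R^d$, and $\mathcal A=\frac12(\Delta-x\cdot\nabla)$. The Fisher information of a density $q$ is $I(q)=\int|\nabla q|^2/q$. For $1\le n\le d$, we split $x=(x',x'')$ with $x'\in\mathbb R^n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, $\asymp$ hides absolute constants.

**Log-density FPE.** Let $T\ge1$, and let $\pi_t$ be the law of the forward process
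$$
dX_t=-\tfrac12X_t\,dt+dW_t,\qquad X_0\sim\pi,\qquad 0\le t\le T .
$$
For a model $u(x,t)$, put $v=u-\log\gamma$. Its residual is
$$
r=\partial_tu-\tfrac12\Delta u-\tfrac12|\nabla u|^2-\tfrac12x\cdot\nabla u-\tfrac d2
=\partial_tv-\mathcal Av-\tfrac12|\nabla v|^2. \tag{1}
$$
The residual vanishes for $u^*=\log\pi_t$. Adding a constant to $u$ changes neither the residual nor the sampler, so we may take the target to be normalized.

**Diffusion-PINN Sampler.** The sampler runs
$$
dY_s=\big(-\tfrac12Y_s+\nabla v(Y_s,T-s)\big)ds+dW_s,\qquad Y_0\sim\gamma. \tag{2}
$$
We denote the law of $Y_T$ by $\widehat\pi_u$.

**Collocation.** A collocation distribution is any probability measure $\nu$ on $\mathbb R^d\times[0,T]$. Its loss is
$$
L_\nu(u)=\int r^2\,d\nu .
$$
After normalization, this includes time weights and finite point sets. Forward-process collocation is $T^{-1}\nu_t(dx)\,dt$, where $\nu_t$ is the law of the forward process started from some $\nu_0$. We write $\nu^{\rm fwd}$ for the case $\nu_0=\pi$, which corresponds to a perfectly mixed Langevin chain.

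## 4 Collocation Design

### 4.1 Failure of Forward-Process Collocation

Set $z=e^{-t/2}x$ and $\sigma=1-e^{-t}$. If $v(x,t)=\log H(z,\sigma)$, then (1) becomes
$$
r=e^{-t}\,\widetilde r,\qquad \widetilde r=\frac{\partial_\sigma H-\frac12\Delta H}{H}. \tag{3}
$$
We look for a function that grows quickly in $\sigma$ and violates the heat equation appreciably only near one point. Let $\beta=K/4$ and $a_0=n/\beta$. For $y\in\mathbb R^n$, define
$$
\Psi(y)=\beta a_0^{n/2}\int_{a_0}^\infty e^{-\beta a}a^{-n/2}e^{-|y|^2/(2a)}\,da,
\qquad
\varepsilon(\sigma)=e^{-\beta/4}(e^{\beta\sigma}-1). \tag{4}
$$
The equation $\frac12\Delta\Psi=\beta\Psi$ holds up to a Gaussian source of radius about $n/\sqrt\beta$.

**Example 1.** *Let $\pi=\gamma$, $n=1$, $m=\sqrt\beta/20$, and $H=1+\varepsilon(\sigma)\Psi(z_1-m)$. For all large $K$, in every dimension, the model $u=\log\gamma+\log H$ satisfies $u(\cdot,0)=\log\pi$ and $|\nabla u+x|^2\le K$. Moreover,*
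$$
L_{\nu^{\rm fwd}}(u)\le e^{-cK},\qquad\text{but}\qquad \mathrm{TV}(\pi,\widehat\pi_u)\ge0.9 .
$$

This is a special case of Theorem 2. The residual is concentrated near $z_1=m$, where collocation points almost never fall. The source there nevertheless attracts the sampler.

The same construction works against any $\nu$. In $n$ coordinates, the source has radius of order $n/\sqrt K$ and can be placed anywhere in a shell of radius of order $\sqrt K$. This gives roughly $(K/n)^n$ possible positions, and some of them receive little collocation mass.

### 4.2 Inverse-Square Collocation

The count above suggests covering the whole region that the sampler can reach. Distant points need less weight, because the sampler needs control energy of order $|x|^2$ to reach them. For $\Omega=\{|x|\le R\}$, we therefore consider
$$
\nu^{\rm isq}(dx,dt)\propto\frac{\mathbf 1_\Omega(x)}{d+|x|^2}\,dx\,dt,
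\qquad
\nu^{\rm unif}(dx,dt)\propto\mathbf 1_\Omega(x)\,dx\,dt .
$$
Both can be sampled by drawing a radius and a direction. Neither requires a Markov chain.

## 5 Theoretical Guarantees

Throughout, $K\ge\max\{1,B\}$ and the following assumptions hold.

**Assumption 1.** *The target $\pi$ is smooth and positive, and $|\nabla\log\pi(x)+x|^2\le B$ on $\mathbb R^d$.*

**Assumption 2.** *The model belongs to the class $\mathcal U_K$ of smooth functions on $\mathbb R^d\times[0,T]$ with $u(\cdot,0)=\log\pi$ and $|\nabla u(x,t)+x|^2\le K$.*

Assumption 1 covers every mixture of Gaussians $\mathcal N(a,I_d)$ with $|a|^2\le B$, including the motivating example of Shi et al. Assumption 2 is a whole-space analogue of their gradient bound $\widehat B_1$. It holds for their target-informed parameterization if the network is replaced by $\log\gamma$ plus a smooth $\sqrt K$-Lipschitz network. We assume no boundary data and no bound on second derivatives.

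Define
$$
\delta(\nu)=\inf\big\{L_\nu(u):u\in\mathcal U_K,\ \mathrm{TV}(\pi,\widehat\pi_u)\ge\tfrac12\big\},
\qquad
\delta^*=\sup_\nu\delta(\nu).
$$
The distribution $\nu$ may depend on $\pi,K,T$, but not on $u$.

### 5.1 Lower Bounds for Fixed Collocation

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $1\le n\le d$ and $K\ge C(n+B)$. For every collocation distribution $\nu$, some $u\in\mathcal U_K$ satisfies*
$$
\mathrm{TV}(\pi,\widehat\pi_u)\ge0.9
\qquad\text{and}\qquad
L_\nu(u)\le K^2\Big(\frac{Cn}{K}\Big)^n .
$$

**Theorem 2.** *Let $K\ge C(1+B)$. There is $u\in\mathcal U_K$ with $\mathrm{TV}(\pi,\widehat\pi_u)\ge0.9$ such that, for forward-process collocation $\nu$ started from any $\nu_0$,*
$$
L_\nu(u)\le CK^2\Big[\nu_0\big(|x_1|>\sqrt K/160\big)+e^{-cK}\Big].
$$
*In particular, $\delta(\nu^{\rm fwd})\le e^{-cK}$.*

Both theorems are proved in Appendix A.2.

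**Remark 1.** These models have three further properties, also checked there.

1. The terminal regularizer of DPS satisfies $\mathbb E_\gamma|\nabla u(x,T)+x|^2\le Ke^{-T}$. This is below the bound in Theorem 1 when $T\ge n\log K$.
2. For $\pi=\gamma$, we have $\|\nabla^2u+I_d\|_{\rm op}\le K$. A Hessian bound of this size therefore does not exclude the examples.
3. For a given $\nu$, the model can be modified to equal $u^*$ outside a sufficiently large ball, with arbitrarily small changes in its loss and output law. It then meets the boundary assumption of Shi et al. on that ball.

### 5.2 Convergence of the Sampler

The first upper bound matches the exponential rate in Theorem 2.

**Theorem 3.** *Every $u\in\mathcal U_K$ satisfies*
$$
\mathrm{KL}(\pi\|\widehat\pi_u)\le\tfrac12Be^{-T}+3Te^{25K}\sqrt{L_{\nu^{\rm fwd}}(u)} .
$$

The next bound has no exponential dependence on $K$. For $y\ge d$, put
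$$
\Lambda(y)=\begin{cases}1,&d=1,\\ \log(ey),&d=2,\\ (y/d)^{d/2-1},&d\ge3.\end{cases}
$$

**Theorem 4.** *There are absolute constants $C_0,C_1$ with the following property. Let $K\ge d$, $0<\eta\le1$, and $R^2\ge C_0(K+d+\log(T/\eta))$. Set*
$$
\Gamma(\nu^{\rm isq})=C_1^d\,\Lambda(K)\Lambda(R^2),
\qquad
\Gamma(\nu^{\rm unif})=C_1^d\,\Lambda(K)(R^2/d)^{d/2}.
$$
*For either distribution $\nu$ and every $u\in\mathcal U_K$ with $\theta:=T\,\Gamma(\nu)L_\nu(u)\le1$,*
$$
\mathrm{KL}(\pi\|\widehat\pi_u)\le\tfrac12Be^{-T}+\eta+\tfrac12(T+B)\sqrt\theta .
$$

The proofs are in Appendix A.4.

### 5.3 Comparison between Collocation Distributions

**Corollary 1.** *Suppose $K\ge C(1+B)$ and $\max\{1,\log4B\}\le T\le K$. Take $R^2=C_0(K+d+\log8T)$.*

*(i) In every dimension, $\log(1/\delta(\nu^{\rm fwd}))\asymp K$.*

*(ii) If $d\ge3$, then $\log(1/\delta^*)\asymp d\log(1+K/d)$.*

*(iii) If $d\ge3$ and $K\ge C(d+B)$, then*
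$$
\frac{K^2}{T(T+B)^2}\Big(\frac{cd}K\Big)^d\le\delta(\nu^{\rm isq})\le\delta^*\le K^2\Big(\frac{Cd}K\Big)^d .
$$

*(iv) If $K\ge d$, then*
$$
\delta(\nu^{\rm isq})\ge\frac{c^d}{T(T+B)^2\Lambda(K)^2},
\qquad
\delta(\nu^{\rm unif})\ge\frac{c^d\,(d/K)^{d/2}}{T(T+B)^2\Lambda(K)} .
$$

The proof is in Appendix A.5. The table gives the resulting orders of $\delta(\nu)$ as $K\to\infty$, with constants depending on the fixed values of $d,B,T$. Larger values are better.

| Collocation | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Forward process from $\pi$ | $e^{-\Theta(K)}$ | $e^{-\Theta(K)}$ | $e^{-\Theta(K)}$ |
| Uniform | $\gtrsim K^{-1/2}$ | $\gtrsim 1/(K\log K)$ | $\gtrsim K^{1-d}$ |
| Inverse-square | $\gtrsim1$ | $\gtrsim1/\log^2K$ | $\asymp K^{2-d}$ (optimal) |

In this regime, the ordering proposed in Section 5.3 of Shi et al. is reversed. The volume factor for uniform sampling is polynomial in $K$, whereas the exponential factor for forward-process collocation is real. For $K\le d$, parts (i) and (ii) support their choice: no fixed distribution improves the order of the exponent.

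## 6 Conclusion

Under global gradient bounds, we have determined how far fixed collocation can improve the guarantee of the Diffusion-PINN Sampler. In the range of Corollary 1 and for $d\ge3$, the optimal exponent is of order $d\log(1+K/d)$. It equals the forward-process exponent, up to constants, when $K\le d$, and is much smaller when $K\gg d$. Appendix B describes the scope of these results.

## A Proofs

### A.1 Preliminaries

We use four classical inequalities.

- **Gaussian log-Sobolev** (Gross, 1975): $\mathrm{Ent}_\gamma(F^2)\le2\mathbb E_\gamma|\nabla F|^2$.
- **Gaussian concentration** (Ledoux, 2001): if $F$ is $\sqrt B$-Lipschitz and $\lambda\in\mathbb R$, then $\mathbb E_\gamma e^{\lambda(F-\mathbb E_\gamma F)}\le e^{\lambda^2B/2}$.
- **Hardy:** for $d\ge3$ and $y\in\mathbb R^d$, $\int F(x)^2|x-y|^{-2}dx\le4(d-2)^{-2}\int|\nabla F|^2$.
- **Planar Sobolev** (Lieb and Loss, 2001, Chapter 8): for $d=2$ and $p\ge2$, $\|F\|_{2p}^2\le Cp(\|F\|_2^2+\|\nabla F\|_2^2)$.

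**Lemma 1.** *Let $g_t=\pi_t/\gamma$. For all $t\ge0$ and $1\le n\le d$,*
$$
|\nabla\log g_t|^2\le Be^{-t},\qquad \mathrm{KL}(\pi_t\|\gamma)\le\tfrac12Be^{-t},
$$
$$
\mathbb E_\gamma g_t^4\le e^{8B},\qquad \mathbb E_\gamma g_t^{-2}\le e^{3B},\qquad \mathbb E_{\pi_t}|x'|^2\le2n+B .
$$

*Proof.* Mehler's formula gives $g_t(x)=\mathbb E\,g_0(e^{-t/2}x+\sqrt{1-e^{-t}}\,\xi)$ with $\xi\sim\gamma$. Differentiating and using $|\nabla g_0|\le\sqrt B g_0$ proves the first bound. The log-Sobolev inequality gives the second.

Since $\mathbb E_\gamma g_t=1$, Jensen's inequality and concentration give $-B/2\le\mathbb E_\gamma\log g_t\le0$. Concentration with $\lambda=4$ and $\lambda=-2$ gives the next two bounds. Finally, integration by parts yields
$$
\mathbb E_{\pi_t}|x'|^2=n+\mathbb E_{\pi_t}[x'\cdot\nabla_{x'}\log g_t]\le n+\tfrac12\mathbb E_{\pi_t}|x'|^2+\tfrac12B .\qquad\square
$$

### A.2 Proofs of Theorems 1 and 2

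**Lemma 2.** *The function $\Psi$ in (4) satisfies $\frac12\Delta\Psi=\beta\Psi-f$, where $f(y)=\beta e^{-n}e^{-\beta|y|^2/(2n)}$. Moreover,*
$$
y\cdot\nabla\Psi(y)\le0,\qquad|\nabla\log\Psi|^2\le3\beta,
$$
$$
e^{-4n-2\sqrt\beta|y|}\le\Psi(y)\le2e^{-\sqrt\beta|y|},
\qquad
\frac{f(y)}{\Psi(y)}\le\beta e^{3n}e^{-\beta|y|^2/(4n)} .
$$

*Proof.* The function $a^{-n/2}e^{-|y|^2/(2a)}$ solves the heat equation with time variable $a$. Integration by parts in $a$ gives the stated equation, since $\beta a_0=n$.

Let $\langle\cdot\rangle$ denote the average over $a$ with weight proportional to the integrand in (4). Then
$$
\nabla\log\Psi=-y\langle a^{-1}\rangle,\qquad
|y|^2\langle a^{-2}\rangle-n\langle a^{-1}\rangle=\frac{\Delta\Psi}{\Psi}\le2\beta .
$$
Hence $|\nabla\log\Psi|^2\le|y|^2\langle a^{-2}\rangle\le2\beta+n/a_0=3\beta$.

The upper bound on $\Psi$ follows from $(a_0/a)^{n/2}\le1$ and $\beta a+|y|^2/(2a)\ge\beta a/2+\sqrt\beta|y|$. Restricting the integral to $[2a_0,3a_0]$ gives
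$$
\Psi(y)\ge n\,3^{-n/2}e^{-3n}e^{-\beta|y|^2/(4n)}\ge e^{-4n}e^{-\beta|y|^2/(4n)} .
$$
This bounds $f/\Psi$ and gives $\Psi(0)\ge e^{-4n}$. The gradient bound then gives the lower bound on $\Psi(y)$. $\square$

We now extend Example 1 to a general target. With $\xi\sim\gamma$, define
$$
H^*(z,\sigma)=\mathbb E\,g_0(z+\sqrt\sigma\xi),
\qquad
G(z'',\sigma)=\mathbb E\,g_0(0,z''+\sqrt\sigma\xi'') .
$$
If $n=d$, then $G$ is the constant $g_0(0)$. Both functions solve the heat equation and have $\sqrt B$-Lipschitz logarithms in space. Also $H^*(z,\sigma)=g_t(x)$.

For $\sigma\le1$, the two integrands differ by a factor of at most $e^{\sqrt B(|z'|+|\xi'|)}$. Independence of $\xi'$ and $\xi''$, together with concentration, gives
$$
|\log(H^*/G)|\le\sqrt B|z'|+B+n. \tag{5}
$$
For $m$ in the shell $\mathcal S=\{m\in\mathbb R^n:\sqrt\beta/40\le|m|\le\sqrt\beta/20\}$, set
$$
H=H^*+\varepsilon(\sigma)\Psi(z'-m)\,G,\qquad u_m=\log\gamma(x)+\log H(z,\sigma).
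$$

**Lemma 3.** *There is an absolute constant $C_*$ such that the following holds if $\beta\ge C_*(n+B)$ and $m\in\mathcal S$. The model $u_m$ belongs to $\mathcal U_K$, satisfies $\mathrm{TV}(\pi,\widehat\pi_{u_m})\ge0.97$, and has*
$$
0\le\widetilde r\le\beta e^{3n}e^{-\beta|z'-m|^2/(4n)}+\beta e^{-\beta/8}. \tag{6}
$$

*Proof.* Each smallness claim below holds once $C_*$ is large enough.

*Admissibility.* The initial condition holds because $\varepsilon(0)=0$. The vector $\nabla\log H$ is a convex combination of $\nabla\log H^*$ and $(\nabla\log\Psi,\nabla\log G)$. Therefore
$$
|\nabla u_m+x|^2\le(3\beta+B)e^{-t}<Ke^{-t}. \tag{7}
$$

*Residual.* We have $\varepsilon'=\beta\varepsilon+\beta e^{-\beta/4}$. Lemma 2 gives
$$
\partial_\sigma H-\tfrac12\Delta H=(\varepsilon f+\beta e^{-\beta/4}\Psi)G .
$$
Thus $0\le\widetilde r\le f/\Psi+\beta e^{-\beta/4}\Psi G/H^*$. By (5), Lemma 2 and $B\le\beta$,
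$$
\Psi G/H^*\le2e^{\sqrt B|m|+B+n}\le e^{\beta/8}. \tag{8}
$$
This proves (6).

*The sampler reaches the source.* Put $\sigma_T=1-e^{-T}\in[0.6,1)$. Define $Z_s=e^{-t/2}Y_{T-t}$ with $s=e^{-t}-e^{-T}$. Equation (2) becomes
$$
dZ_s=\nabla\log H(Z_s,\sigma_T-s)\,ds+d\widetilde W_s,\qquad Z_0\sim\mathcal N(0,e^{-T}I_d),
$$
for a Brownian motion $\widetilde W$, and $Z_{\sigma_T}=Y_T$. Since $H^*$ solves the heat equation,
$$
\big(-\partial_\sigma+\tfrac12\Delta+\nabla\log H\cdot\nabla\big)\frac{H^*}{H}=\widetilde r\,\frac{H^*}{H}.
$$
Consequently,
$$
M_s=\exp\Big(-\int_0^s\widetilde r(Z_w,\sigma_T-w)\,dw\Big)\frac{H^*}{H}(Z_s,\sigma_T-s)
$$
is a local martingale with values in $(0,1]$, and hence a martingale.

Let $N$ be the event that $|Z'_s-m|>\sqrt n$ for all $s\in[0,\sigma_T]$. On $N$, (6) gives $\widetilde r\le\beta e^{3n-\beta/4}+\beta e^{-\beta/8}\le1$. Since $H=H^*$ at $\sigma=0$, we have $M_{\sigma_T}\ge e^{-1}$ on $N$. Hence
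$$
\mathbb P(N\mid Z_0)\le e\,\frac{H^*}{H}(Z_0,\sigma_T).
$$
Now $\varepsilon(\sigma_T)\ge\frac12e^{0.35\beta}$. If $|Z_0'|\le\sqrt\beta/40$, then (5) and Lemma 2 give
$$
\log\frac{H}{H^*}(Z_0,\sigma_T)\ge0.35\beta-2\sqrt\beta|m|-3\sqrt\beta|Z_0'|-6n-B\ge\frac\beta{10}.
$$
Markov's inequality for $|Z_0'|^2$ now yields
$$
\mathbb P(N)\le1600n/\beta+e^{1-\beta/10}\le0.01 .
$$

*The sampler stays near the source.* The drift of $D_s=Z'_s-m$ is a convex combination of $\nabla\log\Psi(D_s)$ and $\nabla_{z'}\log H^*$. The first vector has nonpositive inner product with $D_s$. So the drift of $|D_s|^2$ is at most
$$
2\sqrt B|D_s|+n\le|D_s|^2+B+n .
$$
Apply Grönwall's inequality from the first time that $|D_s|\le\sqrt n$. The remaining time is at most one, so
$$
\mathbb E\big[|D_{\sigma_T}|^2\mathbf 1_{N^c}\big]\le e(2n+B).
$$
It follows that $|Y_T'-m|\le\sqrt\beta/80$ with probability at least $0.98$. On this event $|Y_T'|\ge\sqrt\beta/80$. By Lemma 1 and Markov's inequality, $\pi(|x'|\ge\sqrt\beta/80)\le0.01$. $\square$

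**Proof of Theorem 1.** Choose $m$ uniformly in $\mathcal S$. A ball of radius $\rho$ contains a cube of side $2\rho/\sqrt n$, so $\mathrm{Vol}(\mathcal S)\ge\frac12(\beta/(100n))^{n/2}$. For every $z'$,
$$
\mathbb E_m e^{-\beta|z'-m|^2/(2n)}\le\frac{(2\pi n/\beta)^{n/2}}{\mathrm{Vol}(\mathcal S)}\le2\Big(\frac{26n}\beta\Big)^n .
$$
Also $e^{-\beta/4}\le(4n/\beta)^n$. By (3) and (6), at every point $(x,t)$,
$$
\mathbb E_m\,r(x,t)^2\le4\beta^2\Big(\frac{26e^6n}\beta\Big)^n+2\beta^2\Big(\frac{4n}\beta\Big)^n\le K^2\Big(\frac{Cn}K\Big)^n .
$$
Integrating against $\nu$ shows that some $m\in\mathcal S$ satisfies the loss bound. Lemma 3 gives the other claims. $\square$

**Proof of Theorem 2.** Take $n=1$ and $m=\sqrt\beta/20$. By (6), $r\le CK$ everywhere. If $|x_1|\le\sqrt K/80$, then $|z_1-m|\ge\sqrt\beta/40$, so $r^2\le CK^2e^{-cK}$. The transition law of the forward process gives
$$
\nu_t\big(|x_1|>\sqrt K/80\big)\le\nu_0\big(|x_1|>\sqrt K/160\big)+2e^{-cK}.
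$$
This proves the first bound. For $\nu_0=\pi$, Lemma 1 and Hölder's inequality bound the probability on the right by $2e^{2B-cK}$. The factors $CK^2$ and $e^{2B}$ are absorbed when $K\ge C(1+B)$. $\square$

**Proof of Remark 1.** The first item follows from (7).

For the second, $H^*=G=1$. The formula
$$
\nabla^2\log\Psi=-\langle a^{-1}\rangle I_n+\big(\langle a^{-2}\rangle-\langle a^{-1}\rangle^2\big)yy^\top
$$
gives $\|\nabla^2\log\Psi\|_{\rm op}\le3\beta$. With $w=\varepsilon\Psi/(1+\varepsilon\Psi)$, the Hessian of $\log H$ in $z'$ is $w\nabla^2\log\Psi+w(1-w)(\nabla\log\Psi)^{\otimes2}$. Its norm is at most $15\beta/4<K$.

For the third, put $h=u_m-u^*$. By (6)–(8), the functions $h$, $\nabla h$ and $r$ are bounded. Replace $u_m$ by $u^*+\chi(x/\rho)h$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one near zero. The slack in (7) keeps this model in $\mathcal U_K$ for large $\rho$. Its residual is bounded uniformly in $\rho\ge1$, by the product rule and the uniform boundedness of $\mathcal A[\chi(\cdot/\rho)]$. The loss therefore converges by dominated convergence as $\rho\to\infty$. The two samplers agree until they leave a ball of radius proportional to $\rho$, so their output laws converge in total variation. $\square$

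### A.3 Estimates for the Reverse Process

Put $V(x)=d+|x|^2$.

**Lemma 4.** *Let $\alpha$ be smooth with $|\alpha|^2\le K$. Let $q_s$ be the density of*
$$
dY_s=\big(-\tfrac12Y_s+\alpha(Y_s,s)\big)ds+dW_s,\qquad Y_0\sim\pi_T,
$$
*and put $E=\mathbb E\int_0^T|\alpha(Y_s,s)|^2ds$.*

*(a) For every $s\in[0,T]$, $\mathbb E_\gamma(q_s/\gamma)^4\le e^{96K}$.*

*(b) If $K\ge d$, then*
$$
\int_0^T\!\!\int Vq_s^2\,dx\,ds\le C^d\Lambda(K)(T+B+E)^2 .
$$

*Proof.* It suffices to treat $\alpha$ with compact support in space. Indeed, under spatial cutoffs the path laws converge in total variation, $E$ converges, and Fatou's lemma applies to the left sides. For compactly supported smooth $\alpha$, the ratio $q_s/\gamma$ is smooth and positive. It, its reciprocal and its derivatives grow at most exponentially, which justifies the integrations by parts below.

*(a)* Let $g=q_s/\gamma$, $F=g^2$ and $y(s)=\log\mathbb E_\gamma g^4$. The FPE gives
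$$
\frac d{ds}\mathbb E_\gamma F^2
=-\tfrac32\mathbb E_\gamma|\nabla F|^2+6\mathbb E_\gamma[F\alpha\cdot\nabla F]
\le-\tfrac34\mathbb E_\gamma|\nabla F|^2+12K\,\mathbb E_\gamma F^2 .
$$
The function $\psi(p)=\log\mathbb E_\gamma g^p$ is convex and $\psi(1)=0$. Thus
$$
\frac{\mathrm{Ent}_\gamma(F^2)}{\mathbb E_\gamma F^2}=4\psi'(4)-\psi(4)\ge\frac y3 .
$$
The log-Sobolev inequality gives $y'\le-y/8+12K$. Since $y(0)\le8B$, we obtain $y\le96K$.

*(b)* We first bound the second moment and the Fisher information. Itô's formula gives
$$
\frac d{ds}\mathbb E|Y_s|^2\le-\tfrac12\mathbb E|Y_s|^2+2\mathbb E|\alpha|^2+d .
$$
With Lemma 1, this implies
$$
\int Vq_s\le5d+B+2E. \tag{9}
$$
Let $I_\gamma(q)=\int q\,|\nabla\log(q/\gamma)|^2$. Then
$$
\frac d{ds}\mathrm{KL}(q_s\|\gamma)
=-\tfrac12I_\gamma(q_s)+\int q_s\,\alpha\cdot\nabla\log\frac{q_s}\gamma
\le-\tfrac14I_\gamma(q_s)+\mathbb E|\alpha|^2 .
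$$
Since $I(q)=I_\gamma(q)+2d-\int|x|^2q$, Lemma 1 gives
$$
\int_0^T\big(1+I(q_s)\big)ds\le3dT+2B+4E. \tag{10}
$$

Next, put $F=\sqrt V q_s$ and $\omega=\frac12\log V$. We have $|\nabla\omega|\le\frac12$ and $x\cdot\nabla\omega\ge0$. The FPE gives
$$
\begin{aligned}
\frac d{ds}\|F\|_2^2
&=-\|\nabla F\|_2^2+2\int F\alpha\cdot\nabla F
+\int F^2\Big(\frac d2+|\nabla\omega|^2-x\cdot\nabla\omega+2\alpha\cdot\nabla\omega\Big)\\
&\le-\tfrac12\|\nabla F\|_2^2+\kappa\|F\|_2^2,\qquad\kappa:=4K .
\end{aligned}
$$
Let $a=d/\kappa$, and let $\varphi_a$ be the density of $\mathcal N(0,aI_d)$. Considering $|\xi|^2\le4\kappa$ and $|\xi|^2>4\kappa$ separately shows that
$$
-\tfrac12|\xi|^2+\kappa\le-\kappa+2\kappa e^{2d}e^{-a|\xi|^2/2}.
$$
Plancherel's theorem and integration in $s$ yield
$$
\int_0^T\|F\|_2^2\,ds\le\frac1\kappa\int V\pi_T^2+2e^{2d}\int_0^T\!\!\int F\,(\varphi_a*F)\,dx\,ds. \tag{11}
$$
Because $T\ge1$, the transition density of the forward process is at most one. Hence $\pi_T\le1$, and the first term is at most $3d+B$. For the second term, the inequality $\sqrt{V(x)V(y)}\le\frac12(V(x)+V(y))$ gives
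$$
\int F\,(\varphi_a*F)\le\|\varphi_a*q_s\|_\infty\int Vq_s. \tag{12}
$$

It remains to show that, for a density $q$,
$$
\|\varphi_a*q\|_\infty\le C^d\Lambda(K)\big(1+I(q)\big). \tag{13}
$$

- For $d=1$, use $\|q\|_\infty\le\int|q'|\le\sqrt{I(q)}$.
- For $d=2$, take $p=1+\log(eK)$. Then $\|\varphi_a\|_{p/(p-1)}\le\|\varphi_a\|_\infty^{1/p}\le e$. The Sobolev inequality for $\sqrt q$ gives $\|q\|_p\le Cp(1+I(q))$. Apply Hölder's inequality.
- For $d\ge3$, use $\varphi_a(y)\le a^{1-d/2}|y|^{-2}$. Hardy's inequality for $\sqrt q$ gives $\|\varphi_a*q\|_\infty\le(4K/d)^{d/2-1}I(q)$.

Substitute (9), (10), (12) and (13) into (11), and absorb powers of $d$ into $C^d$. $\square$

Fix $u\in\mathcal U_K$. Put $h=u-u^*$ and $v^*=\log g_t$, so $h(\cdot,0)=0$ and $|\nabla h|^2\le4K$. Let $Q$ be the process (2) started from $\pi_T$. From now on, $q_t$ denotes its density at reverse time $T-t$. Let $P$ be the same process with $v^*$ in place of $v$. Its corresponding density is $\pi_t$. Define
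$$
\mathcal E=\int_0^T\!\!\int|\nabla h|^2(\pi_t+q_t)\,dx\,dt,
\qquad
J=\int_0^T\!\!\int_\Omega|r|\,(\pi_t+q_t)\,dx\,dt .
$$
Both are finite. Girsanov's theorem, data processing and Lemma 1 give
$$
\mathrm{KL}(\pi\|\widehat\pi_u)\le\tfrac12Be^{-T}+\tfrac12\mathcal E. \tag{14}
$$

**Lemma 5.** *For a sufficiently large absolute constant $C_0$, if $0<\eta\le1$ and $R^2\ge C_0(K+d+\log(T/\eta))$, then $\mathcal E\le3J+\eta$.*

*Proof.* Lemma 4(a) applies to both $P$ and $Q$. Combine it with Hölder's inequality and $\gamma(|x|\ge\rho)\le2^{d/2}e^{-\rho^2/4}$. Both $\pi_t$ and $q_t$ then give mass at most
$$
\zeta:=e^{24K+d-R^2/32}
$$
to $\{|x|\ge R/2\}$. By taking $C_0$ large, we can make $R^2T^2\zeta/\eta$ smaller than any prescribed absolute constant.

Choose a smooth radial cutoff $0\le\chi\le1$, supported in $\Omega$ and equal to one on $\{|x|\le R/2\}$, with $|\nabla\chi|\le C/R$ and $\|\nabla^2\chi\|_{\rm op}\le C/R^2$. Then $|\mathcal A\chi|+\sqrt K|\nabla\chi|\le C$. Put $S=\sup_{\Omega\times[0,T]}|h|$.

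Subtracting equation (1) for $u^*$ from that for $u$ gives
$$
(-\partial_t+\mathcal A+\nabla v\cdot\nabla)h=-r+\tfrac12|\nabla h|^2,
$$
$$
(-\partial_t+\mathcal A+\nabla v^*\cdot\nabla)h=-r-\tfrac12|\nabla h|^2 .
$$
Apply Itô's formula to $\chi h$ along $Q$ and $P$, and use $h(\cdot,0)=0$. For every $t\le T$, we obtain
$$
\int\chi h(\cdot,T)\pi_T=\int_0^T\!\!\int\chi\big(r-\tfrac12|\nabla h|^2\big)q_s\,dx\,ds+\mathrm{err}, \tag{15}
$$
$$
\int\chi h(\cdot,t)\pi_t=\int_0^t\!\!\int\chi\big(r+\tfrac12|\nabla h|^2\big)\pi_s\,dx\,ds+\mathrm{err}. \tag{16}
$$
The error terms contain the derivatives of $\chi$, and each is at most $C(1+S)T\zeta$ in absolute value.

The oscillation of $h(\cdot,t)$ on $\Omega$ is at most $4\sqrt KR$, and $\int\chi\pi_t\ge\frac12$. Hence (16) implies
$$
S\le4\sqrt KR+2\big(J+2KT+C(1+S)T\zeta\big).
$$
Since $T\zeta$ is small, this gives $S\le C(J+R^2T)$.

Now subtract (15) from (16) at $t=T$. Removing $\chi$ from the gradient integral costs at most $8KT\zeta$. Therefore
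$$
\mathcal E\le2J+C(1+S)T\zeta+8KT\zeta\le2J+CT\zeta J+CR^2T^2\zeta\le3J+\eta .\qquad\square
$$

### A.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Lemmas 1 and 4(a) give
$$
\int\frac{q_t^2}{\pi_t}\le\big(\mathbb E_\gamma(q_t/\gamma)^4\big)^{1/2}\big(\mathbb E_\gamma g_t^{-2}\big)^{1/2}\le e^{50K}.
$$
By Cauchy–Schwarz, $J\le2Te^{25K}\sqrt{L_{\nu^{\rm fwd}}(u)}$ for every $R$. We may therefore let $\eta\to0$ in Lemma 5. The result follows from (14). $\square$

**Proof of Theorem 4.** By Lemma 1, the energy $E$ in Lemma 4 is at most $B$ for $P$, and at most $2B+2\mathcal E$ for $Q$. Cauchy–Schwarz and Lemma 4(b) give
$$
J\le\Big(C^d\Lambda(K)\int_0^T\!\!\int_\Omega\frac{r^2}{V}\Big)^{1/2}(T+B+\mathcal E). \tag{17}
$$
For $\nu^{\rm isq}$, the double integral equals $TL_\nu(u)\int_\Omega V^{-1}$. For $\nu^{\rm unif}$, it is at most $TL_\nu(u)\mathrm{Vol}(\Omega)$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so polar coordinates give
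$$
\int_\Omega V^{-1}\le C^d\Lambda(R^2),\qquad\mathrm{Vol}(\Omega)\le C^d(R^2/d)^{d/2}.
$$
For large enough $C_1$, (17) thus implies $3J\le\frac12\sqrt\theta\,(T+B+\mathcal E)$. Since $\theta\le1$ and $\mathcal E<\infty$, Lemma 5 gives
$$
\mathcal E\le2\eta+(T+B)\sqrt\theta .
$$
Apply (14). $\square$

### A.5 Proof of Corollary 1

If $\mathrm{TV}(\pi,\widehat\pi_u)\ge\frac12$, Pinsker's inequality gives $\mathrm{KL}(\pi\|\widehat\pi_u)\ge\frac12$. Our condition on $T$ gives $\frac12Be^{-T}\le\frac18$.

Theorem 3 therefore yields $\delta(\nu^{\rm fwd})\ge e^{-50K}/(64T^2)$. Together with $T\le K$ and Theorem 2, this proves (i).

For $K\ge d$, apply Theorem 4 with $\eta=1/8$. Whether or not $\theta\le1$, a failing model has $\theta\ge1/(4(T+B)^2)$. Since $R^2\le CK$, this proves (iv). For $d\ge3$,
$$
\Lambda(K)^{-2}=(K/d)^2(d/K)^d .
$$
Absorbing $d^2$ into $c^d$ gives the lower bound in (iii). Theorem 1 with $n=d$ gives the upper bound.

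For (ii), put $\Phi=d\log(1+K/d)$, so that $\log(1+K)\le\Phi\le K$. If $K\le d$, then $\Phi\asymp K$, and (i) gives $\delta^*\ge e^{-C\Phi}$. If $K\ge d$, the same bound follows from (iv), because $T(T+B)^2\le4K^3$.

For the reverse inequality, apply Theorem 1 with $n=\min\{d,\lfloor K/C_2\rfloor\}$, where $C_2$ is a large absolute constant. If $n=\lfloor K/C_2\rfloor$, then for $K$ above an absolute constant,
$$
\delta^*\le K^2e^{-n}\le e^{-cK}\le e^{-c\Phi}.
$$
Otherwise $n=d$ and $K/d\ge C_2$. Using $d^2\le9^{d-2}$ for $d\ge3$, we get
$$
\delta^*\le K^2(Cd/K)^d\le(C'd/K)^{d-2}\le(d/K)^{d/6}\le e^{-c\Phi},
$$
where $C'$ is absolute and $C_2\ge C'^2$. $\square$

## B Limitations

The results describe what a loss value guarantees over all of $\mathcal U_K$. They do not assert that training a particular architecture finds the failing models. We treat the continuous-time sampler and do not analyze discretization error. Assumption 1 excludes the funnel and double-well targets, as well as Gaussian mixtures with non-identity component covariances. For short horizons, our examples need not have an exponentially small terminal regularizer; Remark 1 gives only $Ke^{-T}$. We have not optimized the factors $T$ and $B$, or the logarithms in dimension two.

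Finally, the lower bounds require $\nu$ to be fixed independently of the model. For $\nu=\frac1{2T}(\pi_t+q_t)\,dx\,dt$, which depends on $u$, Lemma 5 gives $\mathcal E\le6T\sqrt{L_\nu(u)}$ with no dependence on $K$ or $d$. Collocation that covers both the target's path and the model's own trajectories is therefore not subject to Theorem 1.
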